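# The Oracle Property in the Varying Coefficient Model: Minimal Signal Strength and the Cost of an Unknown Support

Claude

*Autonomous unpublished manuscript*

Wang and Xia (2009) proved an oracle property for fixed coefficient functions, assuming two derivatives of both the coefficients and the design. We determine how weak the coefficients may be, at every level of smoothness. Suppose that at most $s$ of $d$ candidate coefficients are nonzero, with $s<d$ fixed, and that they have a known Hölder exponent $\alpha>0$. The design is nondegenerate but need not be smooth, the errors may be heteroscedastic, and conditional moments of order four are bounded. Uniformly consistent selection is possible if the smallest nonzero $L_2$ norm is of larger order than
$$r_n=\max\{n^{-2\alpha/(4\alpha+1)},\ n^{-(2s+1)\alpha/(4\alpha+2s)}\},$$
and impossible if it is of smaller order. Above $r_n$, our estimator equals the oracle estimator with probability tending to one. Below $r_n$, the minimax pointwise rate for an additional coefficient of known smoothness $\gamma\ge\max(\alpha,1/2)$ is that of an oracle facing $\min(2s,d)$ other covariates instead of $s$. This loses a power of $n$ exactly when $\alpha<\gamma/(2\gamma+1)$. The lower bounds require the constant in the design conditions to be sufficiently large. For growing $d$, the upper and lower bounds agree up to powers of $\log d$.

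KEY WORDS: Minimax rate; Moment matching; Oracle property; U-statistic; Variable selection; Varying coefficient model.

## 1. INTRODUCTION

Varying coefficient models let the effect of each predictor change with an index variable (Hastie and Tibshirani 1993; Fan and Zhang 1999). When some predictors are irrelevant, one would like to identify them and estimate the remaining effects as well as if they had been identified in advance. This is the oracle property of Fan and Li (2001).

Wang and Xia (2009) established the property for a kernel version of the adaptive group LASSO, and Wang, Li, and Huang (2008) did so for splines. Later work allows many more predictors than observations (Wei, Huang, and Li 2011; Lian 2012; Xue and Qu 2012; Li, Ke, and Zhang 2015). Klopp and Pensky (2015) studied minimax estimation of the whole coefficient vector. The selection arguments in this literature require the weakest relevant coefficient to exceed an estimation error, which is at least of order $n^{-2/5}$ for twice differentiable functions. They do not show what signal strength is necessary, or what is lost without it.

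Two other lines of research bear on these questions. The presence of a function of smoothness $\alpha$ can be detected at the rate $n^{-2\alpha/(4\alpha+1)}$ (Ingster 1993). Testing rates of this kind govern variable selection in Gaussian white noise (Comminges and Dalalyan 2012; Butucea and Stepanova 2017). Under a random design, however, a rough nuisance function can slow inference about a smooth target. This is known for treatment effects (Gao and Han 2020; Kennedy et al. 2024; Hou and Li 2026) and for the error variance (Aronow and Lopatto 2026). In those problems it is known which nuisance functions are present.

We obtain three results for a fixed sparsity bound $s$ and known smoothness, under the nondegeneracy and moment conditions of Section 3.1. The rates below are for fixed $d>s$, and the lower bounds need the constant in those conditions to be large enough.

First, we construct an estimator that has the oracle property whenever the weakest signal is of larger order than $r_n$. At the smoothness $\alpha=2$ of Wang and Xia, $r_n=n^{-4/9}$. No continuity of the index density, the covariate distribution, or the error variance is needed.

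Second, no method selects consistently below $r_n$. For $\alpha\ge1/4$ the threshold is the familiar testing rate. For $\alpha<1/4$ it is polynomially larger, and its exponent depends on $s$.

Third, below $r_n$ even the oracle's rate of convergence can be out of reach. For estimating a smoother coefficient, not knowing which $s$ other predictors are relevant is exactly as hard, in rate, as adjusting for $\min(2s,d)$ known predictors. The dependence of the threshold on $s$ and this doubling are the main new findings.

Our procedure combines higher order U-statistics (Robins et al. 2008) with selection by pairwise tests and medians (Birgé 2006; Lugosi and Mendelson 2020). The lower bounds randomize the design together with the regression function, following Robins et al. (2009). Overlapping local perturbations, compared over connected groups of observations, are also used by Aronow and Lopatto (2026). Unions of two supports are familiar from sparse recovery (Donoho and Elad 2003). The difficulty here is that each of two priors must stay on its own support while imitating the other. Lemma A.3 achieves this through a divided difference identity.

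Section 2 describes the estimators and Section 3 states the theorems. Section 4 evaluates the rates in examples, and Section 5 discusses limitations. Proofs are in the Appendixes.

## 2. THE METHODOLOGY

### 2.1 Model and Notations

We observe independent and identically distributed $(X_i,Y_i,Z_i)$, $1\le i\le n$, with $Z_i\in[0,1]$ and
$$Y_i=X_{i0}\beta_0(Z_i)+\sum_{j=1}^dX_{ij}\beta_j(Z_i)+e_i,\qquad E(e_i\mid X_i,Z_i)=0. \tag{1}$$
The predictor $X_{i0}$ is always retained, and its coefficient has smoothness $\gamma$. The other coefficients have smoothness $\alpha$ and are subject to selection. For Theorems 1 and 2, $X_{i0}$ may be absent, which gives the model of Wang and Xia (2009).

We use $\|\cdot\|$ for the Euclidean norm of a vector and the $L_2[0,1]$ norm of a function. The true model is $S=\{j\ge1:\|\beta_j\|>0\}$. Fix an integer $s\ge1$, and let $\mathcal T$ be the family of subsets of $\{1,\dots,d\}$ with at most $s$ elements. Put $P_q(x)=(1,x,\dots,x^q)^\top$ and
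$$r_n=n^{-\min\left\{\frac{2\alpha}{4\alpha+1},\ \frac{(2s+1)\alpha}{4\alpha+2s}\right\}},\qquad
\varepsilon_n(k)=n^{-\min\left\{\frac{\gamma}{2\gamma+1},\ \frac{k+1}{2+1/\gamma+k/\alpha}\right\}}. \tag{2}$$
The second exponent in $r_n$ is the smaller one exactly when $\alpha<1/4$. If $\alpha<\gamma/(2\gamma+1)$, then $\varepsilon_n(k)$ is strictly increasing in $k$. Otherwise it equals $n^{-\gamma/(2\gamma+1)}$ for every $k$.

### 2.2 Estimation Under a Working Model

Suppose that we have $N$ observations and a working model $T\subset\{1,\dots,d\}$ of size $k$. Set $\varepsilon=\varepsilon_N(k)$ and $h=\varepsilon^{1/\gamma}$. Divide $[0,1]$ into cells of length $1/\lceil\max(N,\varepsilon^{-1/\alpha})\rceil$, with midpoints $z_t$.

A cell is usable if it contains at least $k+1$ observations. From the $k+1$ with the smallest labels, form the determinants
$$D_t=\det\{(X_{i0},X_{iT}^\top)\}_i,\qquad R_t=\det\{(Y_i,X_{iT}^\top)\}_i .$$
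Any constant coefficients of $X_{iT}$ cancel from $R_t$. Now minimize over $a$
$$\sum_{t\text{ usable},\ |z_t-z|\le h}\Big\{R_t-D_t\,a^\top P_{\lceil\gamma\rceil-1}\Big(\frac{z_t-z}{h}\Big)\Big\}^2. \tag{3}$$
Let $\tilde\beta_T(z)$ be the first coordinate of the minimizer, truncated to $[-L,L]$, where $L$ is the bound in (C4) below. Set it to zero if the minimizer is not unique. This is an estimator of $\beta_0(z)$.

### 2.3 Selection by Pairwise Comparisons

Choose an odd integer $K$ and put $N=\lfloor n/(2K)\rfloor$. Form $K$ disjoint folds, each made of two samples of size $N$. Within a fold, we compare $T,T'\in\mathcal T$ on the second sample.

We first deal with $X_{i0}$. If $\alpha\ge1/4$, put $F=\{0\}$ and $\tilde Y_i=Y_i$. If $\alpha<1/4$, put $F=\emptyset$ and $\tilde Y_i=Y_i-X_{i0}\tilde\beta_{T\cup T'}(Z_i)$, where the estimator is computed from the first sample. If $X_{i0}$ is absent, put $F=\emptyset$ and $\tilde Y_i=Y_i$.

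Divide $[0,1]$ into cells $\mathcal C_t$ of length $\delta=1/\lceil r_N^{-1/\alpha}\rceil$, with midpoints $z_t$. For $Z_i\in\mathcal C_t$, define
$$W_i=X_{i,F\cup T\cup T'}\otimes P_{\lceil\alpha\rceil-1}\{(Z_i-z_t)/\delta\},\qquad V_i=(W_iW_i^\top,\ W_i\tilde Y_i).$$
For a pair $(G,g)$ of the same shape as $V_i$, let $G_T$ and $g_T$ be the blocks belonging to the predictors in $F\cup T$. When $(G,g)$ is the mean of $V_i$ in a cell, $g_T^\top G_T^{-1}g_T$ is the sum of squares explained by $T$. We compare two models through
$$\Psi(G,g)=\det G_T\,\det G_{T'}\,\big(g_T^\top G_T^{-1}g_T-g_{T'}^\top G_{T'}^{-1}g_{T'}\big). \tag{4}$$
An empty determinant is one and an empty quadratic form is zero. By the adjugate formula, $\Psi$ is a polynomial of degree at most
$$\ell=2s+1\quad(\alpha<1/4),\qquad \ell=2\lceil\alpha\rceil(s+1)+1\quad(\alpha\ge1/4).$$

In a cell with at least $\ell$ observations, $\Psi$ therefore has an unbiased estimator $\hat\Psi_t$. To obtain it, replace each monomial by the average of the corresponding products of coordinates of $V_i$, taken over distinct observations. Let $Q(T,T')$ be the average of $\hat\Psi_t$ over these cells, or zero if there are none. Let $\bar Q(T,T')$ be its median over the folds, so that $\bar Q(T,T')=-\bar Q(T',T)$.

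Given $\lambda>0$, call $T$ *accepted* if
$$\max_{T'\in\mathcal T}\bar Q(T',T)\le\lambda. \tag{5}$$
Let $\hat S$ be an accepted model of smallest size, or the empty set if none is accepted.

Finally, refit on $\hat S$, retaining $X_{i0}$ and setting the excluded coefficients to zero. Any fitting rule may be used, including the local constant rule of Wang and Xia (2009, eq. 8). Write $\hat\beta$ for the result, and $\hat\beta_{ora}$ for the same rule applied to $S$.

### 2.4 Estimation Without a Signal Condition

When selection is impossible, $\beta_0(z)$ can still be estimated. Let $\bar\beta_T(z)$ be the median of $\tilde\beta_T(z)$ over the first samples of the $K$ folds. Choose $\hat T\in\mathcal T$ to minimize
$$\max_{T'\in\mathcal T}\bar\beta_{T\cup T'}(z)-\min_{T'\in\mathcal T}\bar\beta_{T\cup T'}(z), \tag{6}$$
and put $\check\beta_0(z)=\bar\beta_{\hat T}(z)$.

## 3. THEORETICAL PROPERTIES

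### 3.1 Technical Conditions

Let $\mathcal H(\alpha,L)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,q=\lceil\alpha\rceil-1$ are bounded by $L$, and whose $q$th derivative is Hölder of order $\alpha-q$ with constant $L$. Let $\mathcal P(b)$ be the class of distributions satisfying (1) and the following conditions.

(C1) The density of $Z_i$ lies between $1/C_0$ and $C_0$.

(C2) For every $z$ and every $U\subset\{0,\dots,d\}$ with $|U|\le2s+1$, the eigenvalues of $E(X_{iU}X_{iU}^\top\mid Z_i=z)$ are at least $1/C_0$.

(C3) For every $z$ and $j$, $E(X_{ij}^4+X_{ij}^2e_i^2\mid Z_i=z)\le C_0$.

(C4) $\beta_0\in\mathcal H(\gamma,L)$ and $\beta_j\in\mathcal H(\alpha,L)$ for $j\ge1$, where $\alpha>0$ and $\gamma\ge\max(\alpha,1/2)$.

(C5) $|S|\le s$, and $\|\beta_j\|\ge b$ for every $j\in S$.

The numbers $\alpha,\gamma,s,C_0,L$ are fixed. Other constants may depend on them, but not on $n$, $d$, or $b$.

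*Remark 1.* Wang and Xia (2009) assume bounded second derivatives of the index density, the design matrix, and the error variance. None of these is assumed here. The conditional bound on $X_{ij}^2e_i^2$ is not among their displayed conditions, but the uniform convergence lemma in their Appendix C uses a conditional moment bound of this type.

### 3.2 Basic Theoretical Properties

**Theorem 1—Sparsity and Oracle Property.** There are constants $C_*$ and $N_0$ with the following property. If $N\ge N_0$, $\lambda\ge C_*r_N^2$, and $b^2\ge C_*\lambda$, then for every $d$ and every distribution in $\mathcal P(b)$,
$$P\Big(\hat S=S\ \text{ and }\ \sup_{z\in[0,1]}\|\hat\beta(z)-\hat\beta_{ora}(z)\|=0\Big)\ge1-(d+1)^se^{-K/8}.$$

With the tuning of Section 3.3, this probability tends to one uniformly over $\mathcal P(b_n)$ if $d$ is fixed and $b_n/r_n\to\infty$. The same holds if $d\to\infty$, $\log d=o(n)$, and $b_n/r_{n/\log d}\to\infty$. Taking $\alpha=2$, $s=d$ fixed, and the local constant refit gives the sparsity, oracle, and selection conclusions of Wang and Xia for all signals of larger order than $n^{-4/9}$.

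The next theorem shows that $r_n$ cannot be lowered.

**Theorem 2—Necessity of the Signal Condition.** Suppose that $d\ge s+1$ and that $C_0$ exceeds a constant depending only on $s$. If $b_n/r_n\to0$, then
$$\liminf_{n\to\infty}\ \inf_{\tilde S}\ \sup_{\mathcal P(b_n)}P(\tilde S\ne S)\ge\frac12,$$
where the infimum is over all selection rules.

Failure of selection need not harm estimation, so we examine estimation separately. Fix $z_0\in(0,1)$. Call $a_n$ the *minimax rate* for $\beta_0(z_0)$ if both of the following hold, with suprema taken over $\mathcal P(b_n)$:

- For every $\eta>0$, some estimator and some $C$ satisfy $\limsup_n\sup P(|\text{error}|>Ca_n)\le\eta$.
- For some $c>0$, every estimator satisfies $\liminf_n\sup P(|\text{error}|>ca_n)\ge1/4$.

**Theorem 3—Cost of an Unknown Support.** Let $d\ge s+1$ be fixed, let $C_0$ exceed a constant depending only on $s$, and let $0\le b_n\le L/4$. Put $u=\min(2s,d)$. The minimax rate for $\beta_0(z_0)$ is

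(a) $\varepsilon_n(s)$, if $S$ is given to the estimator;

(b) $\varepsilon_n(s)$, if $S$ is unknown and $b_n/r_n\to\infty$;

(c) $\varepsilon_n(u)$, if $S$ is unknown and $b_n/r_n\to0$.

The lower bounds also hold when $d$ grows. Moreover, for every $d$, $N\ge N_0$, and every distribution in $\mathcal P(0)$,
$$P\{|\check\beta_0(z_0)-\beta_0(z_0)|>C\varepsilon_N(u)\}\le(d+1)^se^{-K/8}. \tag{7}$$

*Remark 2.* Part (a) is the benchmark for the other two parts. For $s=1$, its exponent is the one found by Gao and Han (2020) for treatment effects under integrated loss with $\gamma\le1$. If $\alpha<\gamma/(2\gamma+1)$, parts (b) and (c) show that the minimax exponent jumps as the signal crosses $r_n$. Thus $r_n$ is then also the threshold for attaining the oracle rate, even for methods that do not select variables.

*Remark 3.* For $\alpha<1/4$, a coefficient of size $r_n$ can change sign within a distance $\delta=r_n^{1/\alpha}=o(1/n)$. The comparison (4) uses $2s+1$ observations within that distance, and Lemma A.3 shows that $2s$ may carry no information about the support. There are about $n(n\delta)^{2s}$ groups of $2s+1$ such observations, each carrying information of order $r_n^4$. The rate in (2) makes the product equal to one.

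### 3.3 Tuning Parameter Selection

Suppose that $d$ is fixed and $b_n/r_n\to\infty$. Let $K\to\infty$ so slowly that $N\to\infty$ and $b_n/r_N\to\infty$, and take $\lambda=b_nr_N$. The requirements of Theorem 1 then hold for large $n$. When $d\to\infty$, take $K$ to be the smallest odd integer above $16s\log(d+1)$.

Knowledge of $b_n$ can be avoided at a logarithmic cost. Take $K$ to be the smallest odd integer above $16s\log(n+d)$, and $\lambda=r_N^2\log n$. If $\log d=o(n)$, this choice works for all $b_n\ge r_N\log n$.

A conservative fixed bound $s$ does not affect the rate either. Compute each comparison and its threshold with $\max(|T|,|T'|,1)$ in place of $s$. The argument of Appendix B.1 still shows that $S$ is accepted. Every other model of size at most $|S|$ is rejected in a comparison tuned to $|S|$. The required signal rate is therefore that of the true model size.

## 4. NUMERICAL ILLUSTRATION

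Table 1 evaluates (2) for a twice differentiable $\beta_0$. The entries are exact exponents; no simulation is involved.

*Table 1. Exponents $\rho$ in the rates $n^{-\rho}$, for $\gamma=2$ and fixed $d\ge2s$*

| $\alpha$ | $s$ | Classical testing | Selection | Estimating $\beta_0$, above $r_n$ | Estimating $\beta_0$, below $r_n$ |
|---|---|---|---|---|---|
| 2 | any | 4/9 | 4/9 | 2/5 | 2/5 |
| 1/3 | 1 | 2/7 | 2/7 | 4/11 | 6/17 |
| 1/5 | 1 | 2/9 | 3/14 | 4/15 | 6/25 |
| 1/5 | 2 | 2/9 | 5/24 | 6/25 | 2/9 |
| 1/10 | 1 | 1/7 | 1/8 | 4/25 | 2/15 |

The third and fourth rows display the doubling. One weak, unidentified nuisance predictor gives the same exponent, $6/25$, as two identified ones.

## 5. CONCLUDING REMARKS

For fixed dimension we have found the order of signal strength needed for the oracle property, and the minimax rate on both sides of it. These results concern the procedures of Section 2; we make no claim that the kernel LASSO attains them.

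Several questions remain. Our procedures use the smoothness exponents, and they make up to $(d+1)^{2s}$ comparisons. We have not treated growing $s$, or determined the exact power of $\log d$. The lower bounds for rough coefficients use covariate distributions that oscillate with the index, together with heteroscedastic errors. Smoother designs or homoscedastic errors may permit faster rates.

## APPENDIX A: FOUR USEFUL LEMMAS

The letters $c$ and $C$ denote positive constants that may change between occurrences. Suppose that $N$ observations are placed in cells of length $\delta\to0$, with counts $N_t$. For a fixed integer $m\ge1$, put $I_t=1(N_t\ge m)$ and $\mu=\max(1,N\delta)$. Appendix C shows that, for $j=1,2$ and $t\ne t'$,
$$EI_t\asymp\min(1,N\delta)^m,\quad \operatorname{var}I_t\le\frac{C\,EI_t}{\mu},\quad E\frac{I_t}{N_t^j}\le\frac{C\,EI_t}{\mu^j},\quad \operatorname{cov}(I_t,I_{t'})\le0, \tag{A.1}$$
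where $0/0=0$.

**Lemma A.1.** Assume (C1)–(C4), $S\subset T$, and $k=|T|\le2s$. Then $\sup_zE\{\tilde\beta_T(z)-\beta_0(z)\}^2\le C\varepsilon_N^2(k)$.

*Proof.* Because of the truncation, we may take $N$ large. Let $\varepsilon$ and $h$ be as in Section 2.2, and let $\delta$ be the cell length there. By (2),
$$N\delta\le1,\qquad \delta^{\min(\alpha,1)}\le\varepsilon,\qquad \delta/h\to0,\qquad hN(N\delta)^k\asymp\varepsilon^{-2}.$$
Put $q=\lceil\gamma\rceil-1$ and $p_t=P_q\{(z_t-z)/h\}$. All sums below run over the cells in (3).

The window $[z-h,z+h]\cap[0,1]$ contains $q+1$ intervals of length $h/(2q+1)$, separated by gaps of that length. Apply (A.1) and Chebyshev's inequality. Outside an event of probability $C\varepsilon^2$, the window and each of these intervals contain between $c\varepsilon^{-2}$ and $C\varepsilon^{-2}$ usable midpoints. Condition on index values for which this holds. Taking one midpoint from each interval gives a Vandermonde matrix with separated nodes, so $\sum p_tp_t^\top\succeq c\varepsilon^{-2}I$.

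Write $x_i=X_{i,\{0\}\cup T}$. The determinant $D_t$ is the inner product of $\bigotimes_ix_i$ with a fixed vector of norm at least one. By conditional independence and (C2), $ED_t^2\ge C_0^{-k-1}$. By Hadamard's inequality and (C3), $ED_t^4\le C$. Thus $H=\sum D_t^2p_tp_t^\top$ has mean at least $c\varepsilon^{-2}I$, and its entries have variance at most $C\varepsilon^{-2}$. Consequently $\|H^{-1}\|\le C\varepsilon^2$ outside a further event of probability $C\varepsilon^2$.

Let $a^\circ$ hold the Taylor coefficients of $x\mapsto\beta_0(z+hx)$ at zero. Let $C_{ti}$ be the cofactors of the first column in $D_t$. Column operations and (C4) give
$$R_t-D_tp_t^\top a^\circ=\sum_iC_{ti}e_i+\rho_t,\qquad |\rho_t|\le C\varepsilon\prod_i\|x_i\|,\qquad |C_{ti}|\le\prod_{i'\ne i}\|x_{i'}\|.$$
The variables $D_t\sum_iC_{ti}e_i$ are independent and centered, with bounded variance by (C3). Also $E(D_t\rho_t)^2\le C\varepsilon^2$. Hence
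$$E\Big\|\sum p_tD_t(R_t-D_tp_t^\top a^\circ)\Big\|^2\le C\varepsilon^{-2}.$$
The minimizer of (3) differs from $a^\circ$ by $H^{-1}$ times this sum. The exceptional events contribute at most $CL^2\varepsilon^2$ to the risk, which proves the lemma. ∎

**Lemma A.2.** Assume (C1)–(C4) and $|S|\le s$. There are constants $c_1,C_1,N_0$ such that, for $T\in\mathcal T$ and $N\ge N_0$,
$$P\Big\{Q(S,T)\ge c_1\sum_{j\in S\setminus T}\|\beta_j\|^2-C_1r_N^2\Big\}\ge\frac34 .$$

*Proof.* Write $r=r_N$. Let $\Delta=\beta_0-\tilde\beta_{S\cup T}$ if a preliminary estimator is subtracted, and $\Delta=0$ otherwise. For $\alpha<1/4$ and $\gamma\ge1/2$, (2) gives $\varepsilon_N(2s)\le r$. Lemma A.1 therefore yields $\sup_zE\Delta^2(z)\le Cr^2$. Define
$$x_t=\frac1\delta\int_{\mathcal C_t}\sum_{j\in S\setminus T}\beta_j^2,\qquad y_t=r^2+\frac1\delta\int_{\mathcal C_t}\Delta^2,\qquad x=\delta\sum_tx_t .$$
Then $x_t\le C$, $Ey_t\le Cr^2$, and $x$ is the sum in the statement.

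Let $E_*$ and $\operatorname{var}_*$ be conditional on the first sample and on the cell counts of the second. The $\hat\Psi_t$ are conditionally independent. Appendix C shows that, when $N_t\ge\ell$,
$$E_*\hat\Psi_t\ge cx_t-Cy_t,\qquad \operatorname{var}_*\hat\Psi_t\le C\Big(\frac{x_t+y_t}{N_t}+\frac1{N_t^2}\Big). \tag{A.2}$$

Use (A.1) with $m=\ell$, and put $J=\delta^{-1}\min(1,N\delta)^\ell$. If $\alpha<1/4$, then $\mu=1$ and $J\asymp N^{2s+1}r^{2s/\alpha}=r^{-4}$. If $\alpha\ge1/4$, then $J\asymp1/\delta$ and $J\mu^2\asymp N^2r^{1/\alpha}=r^{-4}$. In both cases
$$J\to\infty,\qquad J/\mu^2\le CJ^2r^4,\qquad J/\mu\le CJ^2r^2.$$
We obtain four estimates:

1. $\sum I_t$ has mean of order $J$ and variance at most $CJ$.
2. $\sum I_tx_t$ has mean at least $cJx$ and variance at most $CJx/\mu\le CJ^2r^2x$.
3. $E\sum I_ty_t\le CJr^2$, because the two samples are independent.
4. $E\{\sum I_t(\hat\Psi_t-E_*\hat\Psi_t)\}^2\le CJ\{(x+r^2)/\mu+\mu^{-2}\}\le CJ^2r^2(x+r^2)$.

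By the inequalities of Chebyshev and Markov, with probability at least $3/4$ we have both $cJ\le\sum I_t\le CJ$ and
$$\sum I_t\hat\Psi_t\ge J\{cx-Cr^2-Cr(x+r^2)^{1/2}\}\ge J(cx/2-C'r^2).$$
Dividing by $\sum I_t$ proves the lemma. ∎

For the lower bounds, take $S_0,S_1\subset\{1,\dots,d\}$, both of size $s$. We consider two cases.

- **Case I:** $S_0\ne S_1$, $U=S_0\cup S_1$, and $M=2s$.
- **Case II:** $U=\{0\}\cup S_0\cup S_1$ and $M=|S_0\cup S_1|$. Here $S_0=S_1$ is allowed.

**Lemma A.3.** Put $p=|U|$. In either case there are a basis $x_1,\dots,x_p$ of $\mathbb R^U$ and finitely supported laws $\Pi_0,\Pi_1$ of a pair $(\tau,w)\in(0,1]^p\times\mathbb R^U$ with the following properties.

(a) The law of $\tau$ is the same under $\Pi_0$ and $\Pi_1$.

(b) Under $\Pi_\theta$, $w_j=0$ for $j\notin\{0\}\cup S_\theta$. In Case I, $(\tau,w)$ and $(\tau,-w)$ have the same law, and $Ew_j^2>0$ for $j\in S_\theta$. In Case II, $w_0=\theta$.

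(c) For all $m\le M$, all $l_1,\dots,l_m\in\{1,\dots,p\}$, and all $D\subset\{1,\dots,m\}$, the expectation
$$E\Big(\prod_{i=1}^m\tau_{l_i}\prod_{i\in D}x_{l_i}^\top w\Big)$$
is the same under $\Pi_0$ and $\Pi_1$.

*Proof.* We first construct Gaussian laws that may depend on $l_1,\dots,l_m$, and then remove this dependence.

*Step 1: The basis.* Call an index *shared* if it lies in $S_0\cap S_1$, and *private* if it lies in exactly one of the two sets. Choose distinct positive numbers $\xi_j$, $j\in U$. Place the shared ones below the private ones. Let the private ones alternate between $S_0$ and $S_1$, with the largest in $S_1$.

Put $v(\xi)=\{1/(\xi+l)\}_{l=1}^p$. Let $\mathbf X$ have columns $v(\xi_j)$ and rows $x_l^\top$. This is a Cauchy matrix, so every square submatrix is nonsingular.

*Step 2: Matching covariances.* Fix $l_1,\dots,l_m$ with $m\le M$, and let $A\in\mathbb N_0^p$ record their multiplicities. Put $F_A(\xi)=\prod_{i=1}^m(\xi+l_i)$. Take as nodes the $\xi_j$ with $j\in S_0\cup S_1$, counting the shared ones twice in Case I. In both cases there are $M$ nodes.

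Let $\Gamma$ be the entrywise divided difference of $F_A(\xi)v(\xi)v(\xi)^\top$ at these nodes. For $i\ne i'$, entry $(l_i,l_{i'})$ of this function is a polynomial of degree $m-2\le M-2$. A divided difference at $M$ nodes annihilates such polynomials. Hence
$$\Gamma_{l_il_{i'}}=0\qquad(i\ne i'). \tag{A.3}$$

A simple node $\xi_j$ contributes $\sigma_jv(\xi_j)v(\xi_j)^\top$ to $\Gamma$. Here $\sigma_j$ is $F_A(\xi_j)$ divided by the product of $\xi_j-\xi$ over the other nodes $\xi$. By the chosen ordering, $\sigma_j>0$ on $S_1\setminus S_0$ and $\sigma_j<0$ on $S_0\setminus S_1$. A double node contributes a combination of the value and the derivative at $\xi_j$. This has the form $v(\xi_j)y^\top+yv(\xi_j)^\top$ for some vector $y$.

It follows that $\Gamma=\mathbf X\Xi\mathbf X^\top$, where $\Xi$ is symmetric and its block on the private indices is $\operatorname{diag}(\sigma_j)$. In Case II, row and column $0$ of $\Xi$ vanish.

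Let $\Xi^{(1)}$ agree with $\Xi$ on $S_1\times S_1$ and vanish elsewhere. Let $I_{sh}$ be the diagonal projection on the shared indices, and set
$$\Sigma_1=\Xi^{(1)}+\varrho I_{sh},\qquad \Sigma_0=\Sigma_1-\Xi .$$
The block of $\Xi$ between $S_1\setminus S_0$ and $S_0\setminus S_1$ is zero, so $\Sigma_\theta$ is supported on $S_\theta\times S_\theta$. Its private block is positive definite. By taking Schur complements, $\Sigma_\theta$ is positive definite on $S_\theta$ for large $\varrho$. By (A.3),
$$x_{l_i}^\top\Sigma_0x_{l_{i'}}=x_{l_i}^\top\Sigma_1x_{l_{i'}}\qquad(i\ne i').$$

*Step 3: Matching means.* In Case I, put $\mu_0=\mu_1=0$. In Case II, at most $M$ distinct rows of $\mathbf X$ occur among the $l_i$. They are linearly independent on the $M$ columns in $S_0\cup S_1$. Thus some vector with coordinate $0$ equal to one is orthogonal to every $x_{l_i}$. Write it as $\mu_1-\mu_0$, where $\mu_1$ is supported on $\{0\}\cup S_1$ and $\mu_0$ on $S_0$.

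Let $\mathcal N_{\theta,A}$ be the Gaussian law with mean $\mu_\theta$ and covariance $\Sigma_\theta$. By the formula of Isserlis (1918), the expectation of a product of jointly Gaussian factors depends only on their means and the covariances between different factors. Therefore $E\prod_{i\in D}x_{l_i}^\top w$ is the same under $\mathcal N_{0,A}$ and $\mathcal N_{1,A}$.

*Step 4: One prior for all $A$.* Let $\mathcal A=\{A\in\mathbb N_0^p:\sum_lA_l\le M\}$. For $\omega>0$, draw $B\in\mathcal A$ with probability proportional to $\exp(-\omega\|B\|^2/2)$, and put $\tau_l=\exp\{\omega(B_l-M)\}$. Write $\tau^A=\prod_l\tau_l^{A_l}$. Whatever the conditional law of $w$ given $B$, every polynomial $\phi$ satisfies
$$E\{\tau^A\phi(w)\}=E(\tau^A)\sum_{B\in\mathcal A}\Lambda_{AB}E\{\phi(w)\mid B\}. \tag{A.4}$$
Here $\Lambda$ is the stochastic matrix whose row $A$ is proportional to $\exp(-\omega\|A-B\|^2/2)$. It tends to the identity as $\omega\to\infty$.

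Fix $\theta$. Let $\Phi(w)$ list the monomials of degrees $1,\dots,M$ in $w_{S_\theta}$, and let $y_A$ be its mean under $\mathcal N_{\theta,A}$. The point $y_A$ is interior to the convex hull of the range of $\Phi$. Otherwise a supporting hyperplane would give a nonzero nonnegative polynomial with mean zero under a nondegenerate Gaussian law.

For large $\omega$, every point $\sum_A(\Lambda^{-1})_{BA}y_A$ therefore lies in that convex hull. It is thus the mean of $\Phi$ under some finitely supported law. Use this law for $w_{S_\theta}$ given $B$, and fix the other coordinates as in (b). Take the same $\omega$ for both values of $\theta$, which gives (a).

For every polynomial $\phi$ of degree at most $M$, the right side of (A.4) now equals $E(\tau^A)\int\phi\,d\mathcal N_{\theta,A}$. Step 3 gives (c). In Case I, taking $A=0$ shows that $Ew_j^2>0$ for $j\in S_\theta$. Multiplying $w$ by an independent random sign then gives the symmetry in (b) and preserves (c). ∎

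We next place independent copies of these priors along an interval $\mathcal I\subset[0,1]$. Let $Z_i$ be uniform. Let $\psi$ take values in $[0,1]$ and vanish outside $\mathcal I$. The functions $\varphi_t(z)=(1-|z/\delta-t|)_+$, $t\in\mathbb Z$, sum to one, and at most two are positive at any point. Draw independent pairs $(\tau_t,w_t)$ from $\Pi_\theta$. For $z\in\mathcal I$, set
$$\beta_U(z)=\nu\psi(z)\sum_t\varphi_t(z)w_t,\qquad \pi_l(z)=\frac1{2p}\prod_{t:\varphi_t(z)>0}\tau_{t,l}. \tag{A.5}$$

Given $Z_i=z\in\mathcal I$, let $X_{iU}=x_l$ with probability $\pi_l(z)$, and let $X_{iU}=0$ with the remaining probability. All other predictors are independent random signs with zero coefficients. Outside $\mathcal I$, this is true of every predictor. Finally, let $Y_i\in\{-1,1\}$ have conditional mean $X_i^\top\beta(Z_i)$, which lies in $[-1/2,1/2]$ for small $\nu$.

The $\pi_l$ are bounded below and the $x_l$ form a basis. Hence (C1)–(C3) hold when $C_0$ exceeds a constant depending only on $s$. Let $\mathsf P_\theta$ be the resulting mixture law of the observations in $\mathcal I$, conditional on $Z_1,\dots,Z_n$. Write TV for total variation distance.

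**Lemma A.4.** If $n\delta\to0$ and $\nu\to0$, then for large $n$,
$$E\,\mathrm{TV}(\mathsf P_0,\mathsf P_1)\le C\{n|\mathcal I|(n\delta)^M\}^{1/2}\nu^{\iota},$$
where $\iota=2$ in Case I and $\iota=1$ in Case II.

*Proof.* Split the ordered index values in $\mathcal I$ into maximal runs with consecutive gaps below $2\delta$. Different runs involve disjoint sets of pairs $(\tau_t,w_t)$, so they are independent under each $\mathsf P_\theta$. Predictors outside $U$ have the same law under both hypotheses and can be ignored.

The likelihood of one observation is either
$$\tfrac12\pi_l(Z_i)\{1+Y_ix_l^\top\beta_U(Z_i)\}\qquad\text{or}\qquad\tfrac12\Big\{1-\sum_l\pi_l(Z_i)\Big\}.$$
Expand the product over a run of $m$ observations. Each term factors over $t$ into expressions of the form in Lemma A.3(c), each involving at most $m$ observations. Thus a run with $m\le M$ has the same law under both hypotheses.

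For $m>M$, the terms of degree zero in $\nu$ agree by Lemma A.3(a). In Case I, the terms of degree one vanish by symmetry. The two probabilities of any outcome therefore differ by at most $C^m\nu^\iota$. There are $(2p+2)^m$ outcomes, each of probability at least $c^m$. The chi-squared divergence of the run, and hence its Kullback–Leibler divergence, is at most $C^m\nu^{2\iota}$.

The expected number of runs of size $m$ is at most $n|\mathcal I|(2n\delta)^{m-1}$. Summing over $m>M$ bounds the expected Kullback–Leibler divergence by $Cn|\mathcal I|(n\delta)^M\nu^{2\iota}$. The inequalities of Pinsker and Jensen finish the proof. ∎

## APPENDIX B: PROOFS OF THEOREMS

### B.1 Proof of Theorem 1

The folds are independent. By Lemma A.2 and Hoeffding's inequality, for each $T\in\mathcal T$ the bound
$$\bar Q(S,T)\ge c_1\sum_{j\in S\setminus T}\|\beta_j\|^2-C_1r_N^2$$
fails with probability at most $e^{-K/8}$. There are at most $(d+1)^s$ such sets. Suppose that the bound holds for all of them, and take $C_*=\max(C_1,3/c_1)$.

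By antisymmetry, $\bar Q(T,S)\le C_1r_N^2\le\lambda$ for every $T$, so $S$ is accepted. If $T$ does not contain $S$, then $\bar Q(S,T)\ge c_1b^2-\lambda>\lambda$, so $T$ is not accepted. Thus $S$ is the unique smallest accepted model. On this event the refitted and oracle estimators are identical. ∎

### B.2 Proof of Theorem 2

Fix distinct sets $S_0,S_1$ of size $s$, a closed interval $\mathcal I$ of positive length, and a small $\kappa>0$. Put $\delta=r_n^{1/\alpha}$ and $\nu=\kappa r_n$. We construct two priors under which (C1)–(C4) hold, the coefficients vanish outside $\mathcal I$, and
$$E\,\mathrm{TV}(\mathsf P_0,\mathsf P_1)\le C\kappa^2,\qquad
\Pr{}_\theta\Big(S=S_\theta,\ \min_{j\in S_\theta}\|\beta_j\|\ge c\kappa r_n\Big)\to1. \tag{A.6}$$
The constants do not depend on $\kappa$.

*B.2.1. The case $\alpha<1/4$.* Use (A.5) in Case I, with a fixed nonzero smooth $\psi$. Each coefficient is bounded by $C\nu$ and has Lipschitz constant at most $C\nu/\delta$. Its Hölder constant of order $\alpha$ is therefore at most $C\nu\delta^{-\alpha}=C\kappa$. This gives (C4) for small $\kappa$.

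We have $n\delta\to0$ and $n(n\delta)^{2s}r_n^4=1$, so Lemma A.4 gives the first part of (A.6). The $w_t$ are independent, bounded, and centered, and $\sum_t\varphi_t^2\ge1/2$. For $j\in S_\theta$, the variable $\|\beta_j\|^2$ thus has mean at least $c\nu^2$ and variance at most $C\nu^4\delta$. This gives the second part.

*B.2.2. The case $\alpha\ge1/4$.* Here we use the classical argument of Ingster (1993). Let $Z_i$ be uniform, let all predictors be independent random signs, and let $Y_i\in\{-1,1\}$ have mean $X_i^\top\beta(Z_i)$.

Place of order $1/\delta$ disjoint translates of a smooth bump of width $\delta$ and height $\nu$ in $\mathcal I$. For each $j\in S_\theta$, let $\beta_j$ be their sum with independent random signs. Set the other coefficients to zero. Then (C4) holds for small $\kappa$, and $\|\beta_j\|\ge c\nu$ for $j\in S_\theta$.

Let $\beta'$ be an independent copy of $\beta$. The chi-squared divergence of $\mathsf P_\theta$ from the law with $\beta=0$ has expectation
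$$E\Big(1+\int\beta^\top\beta'\Big)^n-1\le\{\cosh(Cn\nu^2\delta)\}^{C/\delta}-1\le\exp(Cn^2\nu^4\delta)-1.$$
Since $n^2\nu^4\delta=\kappa^4$, the triangle inequality gives (A.6).

*B.2.3. Conclusion.* If $b_n/r_n\to0$, both priors give probability tending to one to $\mathcal P(b_n)$. By (A.6), the two average error probabilities of any selection rule sum to at least $1-C\kappa^2-o(1)$. Letting $\kappa\downarrow0$ proves the theorem. ∎

### B.3 Proof of Theorem 3

*B.3.1. Upper bounds.* For (a), apply Lemma A.1 to $\tilde\beta_S$, computed from the whole sample. For (b), use $\tilde\beta_{\hat S}$ and Theorem 1.

For (7), note that $|S\cup T|\le u$ for all $T\in\mathcal T$. By Lemma A.1, Markov's inequality, and Hoeffding's inequality, with probability at least $1-(d+1)^se^{-K/8}$,
$$\max_{T\in\mathcal T}|\bar\beta_{S\cup T}(z_0)-\beta_0(z_0)|\le\eta_N:=C\varepsilon_N(u).$$
The criterion (6) is then at most $2\eta_N$ at $S$, and hence also at $\hat T$. Both $\bar\beta_{\hat T}$ and $\bar\beta_{\hat T\cup S}$ enter the criterion at $\hat T$. Therefore $|\check\beta_0(z_0)-\beta_0(z_0)|\le3\eta_N$, which proves (7). For fixed $d$, a large constant $K$ gives the upper bound in (c).

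*B.3.2. A perturbation near $z_0$.* Take $S_0,S_1$ of size $s$, with $k=|S_0\cup S_1|$. Put
$$\varepsilon=\varepsilon_n(k),\qquad h=\varepsilon^{1/\gamma},\qquad \nu=\kappa\varepsilon,\qquad \mathcal I=[z_0-h,z_0+h].$$
Let $\psi(z)=\psi_0\{(z-z_0)/h\}$, where $\psi_0$ is smooth, takes values in $[0,1]$, is supported on $[-1,1]$, and has $\psi_0(0)=1$.

Suppose first that $\alpha<\gamma/(2\gamma+1)$. Use (A.5) in Case II with $\delta=\varepsilon^{1/\alpha}\le h$. The $\varphi_t$ sum to one, so $\beta_0=\theta\nu\psi$, which belongs to $\mathcal H(\gamma,C\kappa)$. As in B.2.1, the other coefficients belong to $\mathcal H(\alpha,C\kappa)$. We have $n\delta\to0$ and $nh(n\delta)^k\varepsilon^2=1$. Lemma A.4 gives
$$E\,\mathrm{TV}(\mathsf P_0,\mathsf P_1)\le C\kappa,\qquad \beta_0(z_0)=\theta\kappa\varepsilon_n(k). \tag{A.7}$$

If $\alpha\ge\gamma/(2\gamma+1)$, use the design and responses of B.2.2 with $\beta_0=\theta\nu\psi$ and all other coefficients zero. The expected Kullback–Leibler divergence is at most $Cnh\nu^2=C\kappa^2$, so (A.7) holds again.

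*B.3.3. Lower bounds in (a) and (b).* Take $S_0=S_1$ in B.3.2. Add $(L/2)\sum_{j\in S_0}X_{ij}$ to each response. This is the same invertible transformation under both hypotheses, so it preserves (A.7) and the errors $e_i$. For small $\kappa$, all the resulting distributions lie in $\mathcal P(L/4)$ and have true model $S_0$.

An estimator with error at most $\kappa\varepsilon_n(s)/3$ determines $\theta$. Its worst-case probability of a larger error is therefore at least $(1-C\kappa)/2$, which exceeds $1/4$ for small $\kappa$.

*B.3.4. Lower bound in (c).* Choose $S_0,S_1$ with $|S_0\cup S_1|=u$. They are distinct because $u>s$. Use B.3.2 near $z_0$. Independently, use the construction of B.2, with the same two sets, on a fixed closed interval not containing $z_0$.

The two intervals are disjoint for large $n$. Given the index values, their observations are independent, so the total variation bounds (A.6) and (A.7) add. The combined coefficients satisfy (C4) for small $\kappa$. By (A.6) and $b_n/r_n\to0$, they satisfy (C5) with prior probability tending to one.

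The two mixtures are thus within $C\kappa$ in total variation, while their values of $\beta_0(z_0)$ differ by $\kappa\varepsilon_n(u)$. The testing argument of B.3.3 proves the lower bound. No constant in these constructions depends on $d$, so the lower bounds also hold when $d$ grows. ∎

## APPENDIX C: SOME TECHNICAL DETAILS

*Proof of (A.1).* The count $N_t$ is binomial, with mean of order $N\delta$ by (C1). When $N\delta$ is bounded, the first assertion follows from the binomial probabilities, and the next two are immediate.

When $N\delta$ exceeds a large constant, Chebyshev's inequality gives $P(N_t<m)\le C/\mu$. This proves the first two assertions. The third follows from
$$E(N_t+1)^{-1}\le(EN_t)^{-1},\qquad E\{(N_t+1)(N_t+2)\}^{-1}\le(EN_t)^{-2}.$$
Finally, increasing functions of different coordinates of a multinomial vector have nonpositive covariance (Joag-Dev and Proschan 1983). ∎

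*Proof of (A.2).* Let $(G,g)$ be the mean of $V_i$, given $Z_i\in\mathcal C_t$ and the first sample. By (C1)–(C3), the eigenvalues of $G$ lie in $[c,C]$. The coefficients and $\Delta$ are bounded, so $\|g\|\le C$.

Put $a=G^{-1}g$, and let $a_{-T}$ contain its blocks outside $F\cup T$. Let $H_T$ be the Schur complement of $G_T$ in $G$. Its eigenvalues also lie in $[c,C]$, and
$$g_T^\top G_T^{-1}g_T=g^\top G^{-1}g-a_{-T}^\top H_Ta_{-T}.$$
For the pair $(S,T)$, formula (4) becomes
$$\Psi(G,g)=\det G_S\,\det G_T\,\big(a_{-T}^\top H_Ta_{-T}-a_{-S}^\top H_Sa_{-S}\big).$$
This identity holds in a neighborhood of $(G,g)$, where $a$, $H_S$, $H_T$, and the determinants are bounded and have bounded derivatives. Hence
$$\Psi\ge c\|a_{-T}\|^2-C\|a_{-S}\|^2,\qquad \|\nabla\Psi\|^2\le C(\|a_{-T}\|^2+\|a_{-S}\|^2). \tag{A.8}$$

Let $a^\circ$ collect the Taylor coefficients, up to degree $\lceil\alpha\rceil-1$, of $x\mapsto\beta_j(z_t+\delta x)$ for $j\in F\cup S\cup T$. By (C4) and $\delta^\alpha\le r$,
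$$|\tilde Y_i-W_i^\top a^\circ-e_i|\le Cr\|X_{i,F\cup S}\|+|X_{i0}\Delta(Z_i)|.$$
Multiplying the residual by $W_i$ and taking expectations gives $\|a-a^\circ\|^2\le Cy_t$. Since $a^\circ_{-S}=0$, we have $\|a_{-S}\|^2\le Cy_t$. Taylor's theorem and the equivalence of norms on polynomials of fixed degree give
$$cx_t-Cy_t\le\|a_{-T}\|^2\le C(x_t+y_t).$$
Because $E_*\hat\Psi_t=\Psi(G,g)$, the first part of (A.2) follows from (A.8).

Given the counts and the first sample, $\hat\Psi_t$ is a U-statistic of order at most $\ell$ in independent and identically distributed vectors $V_i$. Each product in its kernel uses an observation at most once, so the kernel has bounded second moment by (C3). In its orthogonal decomposition (Hoeffding 1948), the linear term is
$$N_t^{-1}\sum_i\nabla\Psi(G,g)\cdot\{V_i-(G,g)\},$$
and the term of order $j\ge2$ has variance at most $CN_t^{-j}$. Thus
$$\operatorname{var}_*\hat\Psi_t\le C\|\nabla\Psi\|^2/N_t+C/N_t^2,$$
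and (A.8) gives the second part of (A.2). ∎

## REFERENCES

Aronow, P. M., and Lopatto, P. (2026), "Nearly-Minimax Variance Estimation Under Rough Random Design," arXiv:2607.13170.

Birgé, L. (2006), "Model Selection via Testing: An Alternative to (Penalized) Maximum Likelihood Estimators," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42, 273–325.

Butucea, C., and Stepanova, N. (2017), "Adaptive Variable Selection in Nonparametric Sparse Additive Models," *Electronic Journal of Statistics*, 11, 2321–2357.

Comminges, L., and Dalalyan, A. S. (2012), "Tight Conditions for Consistency of Variable Selection in the Context of High Dimensionality," *The Annals of Statistics*, 40, 2667–2696.

Donoho, D. L., and Elad, M. (2003), "Optimally Sparse Representation in General (Nonorthogonal) Dictionaries via $\ell^1$ Minimization," *Proceedings of the National Academy of Sciences*, 100, 2197–2202.

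Fan, J., and Li, R. (2001), "Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties," *Journal of the American Statistical Association*, 96, 1348–1360.

Fan, J., and Zhang, W. (1999), "Statistical Estimation in Varying Coefficient Models," *The Annals of Statistics*, 27, 1491–1518.

Gao, Z., and Han, Y. (2020), "Minimax Optimal Nonparametric Estimation of Heterogeneous Treatment Effects," arXiv:2002.06471.

Hastie, T. J., and Tibshirani, R. J. (1993), "Varying-Coefficient Models," *Journal of the Royal Statistical Society*, Ser. B, 55, 757–796.

Hoeffding, W. (1948), "A Class of Statistics With Asymptotically Normal Distribution," *The Annals of Mathematical Statistics*, 19, 293–325.

Hou, Y., and Li, Z. (2026), "Minimax Rates for Pointwise CATE Estimation: The Role of Design Smoothness," arXiv:2610.18623.

Ingster, Yu. I. (1993), "Asymptotically Minimax Hypothesis Testing for Nonparametric Alternatives, I–III," *Mathematical Methods of Statistics*, 2, 85–114, 171–189, 249–268.

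Isserlis, L. (1918), "On a Formula for the Product-Moment Coefficient of Any Order of a Normal Frequency Distribution in Any Number of Variables," *Biometrika*, 12, 134–139.

Joag-Dev, K., and Proschan, F. (1983), "Negative Association of Random Variables With Applications," *The Annals of Statistics*, 11, 286–295.

Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024), "Minimax Rates for Heterogeneous Causal Effect Estimation," *The Annals of Statistics*, 52, 793–816.

Klopp, O., and Pensky, M. (2015), "Sparse High-Dimensional Varying Coefficient Model: Nonasymptotic Minimax Study," *The Annals of Statistics*, 43, 1273–1299.

Li, D., Ke, Y., and Zhang, W. (2015), "Model Selection and Structure Specification in Ultra-High Dimensional Generalised Semi-Varying Coefficient Models," *The Annals of Statistics*, 43, 2676–2705.

Lian, H. (2012), "Variable Selection for High-Dimensional Generalized Varying-Coefficient Models," *Statistica Sinica*, 22, 1563–1588.

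Lugosi, G., and Mendelson, S. (2020), "Risk Minimization by Median-of-Means Tournaments," *Journal of the European Mathematical Society*, 22, 925–965.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008), "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," in *Probability and Statistics: Essays in Honor of David A. Freedman*, Institute of Mathematical Statistics, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009), "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305–1321.

Wang, H., and Xia, Y. (2009), "Shrinkage Estimation of the Varying Coefficient Model," *Journal of the American Statistical Association*, 104, 747–757.

Wang, L., Li, H., and Huang, J. Z. (2008), "Variable Selection in Nonparametric Varying-Coefficient Models for Analysis of Repeated Measurements," *Journal of the American Statistical Association*, 103, 1556–1569.

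Wei, F., Huang, J., and Li, H. (2011), "Variable Selection and Estimation in High-Dimensional Varying-Coefficient Models," *Statistica Sinica*, 21, 1515–1540.

Xue, L., and Qu, A. (2012), "Variable Selection in High-Dimensional Varying-Coefficient Models With Global Optimality," *Journal of Machine Learning Research*, 13, 1973–1998.
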